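# On the predictive power of estimated principal components with Hilbertian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** Probabilistic explanations of principal components regression treat the components as known. We prove that, for a Gaussian predictor in a separable Hilbert space, components estimated from a sample are exactly optimal out of sample. The eigenvalues of the covariance operator left unexplained by the first $k$ sample components are jointly stochastically smaller than those left by any other rotation-equivariant unsupervised choice of $k$ linear features. Among all unsupervised choices, the sample components are minimax. This holds for every covariance operator and every sample size. It follows that, in a single-index model with any link, the expected squared correlation between a new response and a sample component decreases with its rank. We also prove that the arctangent law is a sharp lower bound in a model whose regression vector really lies in the infinite-dimensional space. An example shows that normality cannot be weakened to ellipticity.

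**Keywords** Hilbertian random variables · principal components regression · sample eigenvectors · stochastic order · Cauchy distribution

## 1 Introduction

A regression with many predictors, or with a functional predictor, usually starts by extracting a few linear features. *Principal components regression* takes the features of largest sample variance and never consults the response. Cox (1968) objected that nothing ties these features to the response, and Cook (2007) surveys the debate. Li (2007) proposed a probabilistic answer, which we paraphrase.

**Conjecture 1** If the covariance of the predictor and the regression coefficients are drawn at random and independently, then the first principal component is the one most likely to have the largest correlation with the response.

Artemiou and Li (2009) proved a pairwise version. Ni (2011) found the pairwise probability to be an arctangent, and Artemiou and Li (2013) extended this to single-index models. Jones and Artemiou (2020) treated Hilbertian predictors. Kernel principal components were treated by Jones et al. (2020) and Jones and Artemiou (2021).

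Two questions remain. First, these results measure correlation under the same covariance from which the components are computed. In practice the components come from one sample and are used on new data. In infinite dimensions the difference is never negligible for all ranks, since the later sample eigenvectors need not resemble their population counterparts. Are the estimated components still in the right order, and could another unsupervised method use the sample better?

Second, the arctangent law needs a spherical regression vector, and an infinite-dimensional space contains none. Jones and Artemiou (2020) therefore used an elliptical vector and an extra condition. They examined that condition by simulation, with Brownian curves for both the sample and the regression vector. Can the tendency be proved in such a model?

In this paper we answer both questions for Gaussian data. Theorem 3, the main result, shows that the leading sample components are optimal at every sample size for every increasing function of the unexplained eigenvalues. It needs no eigenvalue gap, no decay condition and no asymptotics. Theorem 4 draws the consequence for single-index models. Theorem 5 proves the arctangent law, as an inequality, in the model of that simulation. All three rest on one observation: certain reflections of the unknown covariance, chosen to depend on that covariance, have independent signs under the posterior distribution.

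Section 2 recalls earlier results. Section 3 gives three lemmas and then the theorems, and Section 4 discusses their scope. Definitions are in Appendix A and proofs are in Appendix B.

*Remark 1* Throughout, $\mathcal H$ is a real separable Hilbert space of dimension $p\le\infty$. The predictor $X$ has covariance operator $\Gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $\phi_a$. The response is $Y$ and the regression vector is $g$. For a sample $X_1,\dots,X_n$ we put $S=\sum_l X_l\otimes X_l$ and $m=\min(n,p)$. The nonzero eigenvalues of $S$ are $s_1>\dots>s_m$, with eigenvectors $\hat\phi_i$. Stochastic order is written $\le_{\rm st}$.

## 2 Review of previous results

The Hilbertian form of the arctangent law is due to Jones and Artemiou (2020). In it, $\Gamma$ may be random.

**Theorem 1** *Suppose the following:*

1. $Y\perp\!\!\!\perp X\mid(\langle g,X\rangle,g,\Gamma)$ *and* $g\perp\!\!\!\perp(X,\Gamma)$
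2. $\mathbb E(X\mid\Gamma)=0$ *and* $\mathrm{Var}(X\mid\Gamma)=\Gamma$
3. $\mathrm{Var}(Y\mid g,\Gamma)$ *is finite and* $\mathrm{Cov}(Y,\langle g,X\rangle\mid g,\Gamma)\neq0$
4. $\mathbb E(X\mid\langle g,X\rangle,g,\Gamma)$ *is linear in* $\langle g,X\rangle$.

*Then* $\rho_i=\mathrm{Corr}^2(Y,\langle\phi_i,X\rangle\mid g,\Gamma)$ *is proportional, as $i$ varies, to* $\lambda_i\langle\phi_i,g\rangle^2$. *If the coordinates of $g$ are nonzero and spherically distributed given $\Gamma$, then for $i<j$ with $\lambda_j>0$,*

$$\mathbb P(\rho_i>\rho_j\mid\Gamma)=\frac2\pi\arctan\sqrt{\lambda_i/\lambda_j}.$$

*Remark 2* When $p=\infty$, the coordinates of an element of $\mathcal H$ tend to zero, so they cannot all be spherically distributed unless $g=0$. For a centred elliptical $g$ with shape operator $\Psi$, the probability above exceeds $1/2$ exactly when

$$\lambda_i\langle\phi_i,\Psi\phi_i\rangle>\lambda_j\langle\phi_j,\Psi\phi_j\rangle.\tag{1}$$

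This is Equation 4 of Jones and Artemiou (2020), with the two variances of $g$ interchanged. The interchange is needed because $\rho_i>\rho_j$ is an upper bound on $|\langle\phi_j,g\rangle/\langle\phi_i,g\rangle|$ and not on its reciprocal.

A second line of work compares principal components with all other linear features. It goes back to Rao (1964) and Okamoto and Kanazawa (1968).

**Theorem 2** *Suppose that $\Gamma$ is known. The residual covariance of $X$, after linear regression on any $k$ linear features, has $a$th eigenvalue at least $\lambda_{k+a}$. The first $k$ principal components attain this bound for every $a$.*

For estimated components, Hall and Yang (2010) proved a finite-sample minimax property, which compares subsets of the sample components through their fitted values. Out-of-sample results include the error bounds of Hucker and Wahl (2023), the high-dimensional limits of Green and Romanov (2024), and the comparison with spectral filters, up to constant factors, of Kim et al. (2026). For estimating eigenspaces, Cai et al. (2013) and Wahl (2022) obtained minimax lower bounds up to constants. Wahl also notes exact minimaxity when $\Gamma$ has only two distinct eigenvalues. None of these gives a counterpart of Theorem 2 for unknown $\Gamma$.

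## 3 Main Results

From now on $\Gamma$ is fixed and unknown.

**Assumption 1** *The sample $X_1,\dots,X_n$ and the new predictor $X$ are independent $N(0,\Gamma)$ elements of $\mathcal H$, and $\Gamma$ is injective.*

**Definition 1** A *reduction* is a measurable, possibly randomised, rule that produces linearly independent vectors $f=(f_1,\dots,f_k)$ from the sample. Write $F_l=\mathrm{Span}(f_1,\dots,f_l)$. The reduction is *equivariant* if applying an orthogonal operator $U$ to the sample changes the conditional law of $(F_l)_l$ into that of $(UF_l)_l$.

Any method that forms linear combinations of the observations from their inner products is equivariant. Examples include subsets of the sample components, spatial-sign components, subsampled or sketched components, and cluster centroids.

Holding $f$ fixed, let

$$R_l(f)=\mathrm{Var}\big(X\mid\langle f_1,X\rangle,\dots,\langle f_l,X\rangle\big),$$

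and let $r_{l,1}(f)\ge r_{l,2}(f)\ge\cdots$ be its eigenvalues. We call $r(f)=(r_{l,a}(f))_{l\le k,\,a\ge1}$ the *residual array*. It is computed under the true $\Gamma$, so it records what the features miss in a new observation.

The first two lemmas are finite-dimensional. Fix a symmetric matrix $S$ and a positive definite matrix $K_0$. Let $\mu$ be the law of $UK_0U^{\rm T}$ for a Haar orthogonal $U$, and let

$$\nu(dK)\propto\exp\{-\tfrac12\mathrm{tr}(SK)\}\,\mu(dK).\tag{2}$$

With $K_0=\Gamma^{-1}$, this is the posterior law of a randomly oriented precision matrix.

**Lemma 1** *Suppose that $K_0$ has distinct eigenvalues. Let $P$ be the orthogonal projection onto a subspace $F$. For almost every $K$, the compression of $K$ to $F^\perp$ has distinct eigenvalues. Let $e_1,\dots,e_q$ be its unit eigenvectors, in order. For $\varepsilon\in\{-1,1\}^q$ put*

$$x_a=-\langle PKe_a,PSe_a\rangle,\qquad D_\varepsilon=P+\sum_a\varepsilon_a\,e_a\otimes e_a,\qquad K^\varepsilon=D_\varepsilon KD_\varepsilon .$$

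*Then:*

1. *Replacing $K$ by $K^\varepsilon$ replaces $x_a$ by $\varepsilon_ax_a$. It preserves the eigenvalues of the compression to any subspace that contains $F^\perp$ or is contained in $F^\perp$.*
2. *Let $K\sim\nu$ and, given $K$, let the $\varepsilon_a$ be independent with $\mathbb P(\varepsilon_a=\pm1\mid K)=e^{\pm x_a}/(2\cosh x_a)$. Then $K^\varepsilon\sim\nu$.*

The next lemma says that power iteration with the *sample* covariance improves all the *population* residual eigenvalues at once, in distribution.

**Lemma 2** *Let $F_1\subset\dots\subset F_k$ be subspaces. Let $\kappa(t)=(\kappa_{l,a}(t))$ list, in increasing order for each $l$, the eigenvalues of the compression of $K$ to $(e^{tS}F_l)^\perp$. Let $\psi$ be continuous, and nondecreasing in $\kappa_{l,a}$ whenever $F_l$ is not invariant under $S$. Then $\mathbb E_\nu\psi(\kappa(t))$ is nondecreasing in $t\in\mathbb R$.*

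The motion $e^{tS}F_l$ is the continuous QR, or Toda, flow (Symes 1982). The array $\kappa$ is a Gelfand–Tsetlin pattern, and the maps $K\mapsto K^\varepsilon$ are the real analogue of the torus action of Guillemin and Sternberg (1983). The point of the two lemmas is that the same numbers $x_a$ are both the biases of the signs and half the velocities of the eigenvalues.

For a single vector $f\ne0$, define the probability measure

$$\sigma_f=\sum_a\mathrm{Corr}^2(\langle f,X\rangle,\langle\phi_a,X\rangle)\,\delta_{\lambda_a}.$$

The last lemma is a monotonicity property of the classical Markov–Krein correspondence (see Kerov 1998). It holds for $p\le\infty$.

**Lemma 3** *If $r_{1,a}(f)\le r_{1,a}(f')$ for every $a$, then $\sigma_f\ge_{\rm st}\sigma_{f'}$.*

We can now state the main result.

**Theorem 3** *Suppose that Assumption 1 holds and that $k\le m$. Write $\hat\phi=(\hat\phi_1,\dots,\hat\phi_k)$. Then:*

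1. *Every equivariant reduction $f$ satisfies*
$$r(\hat\phi)\le_{\rm st}r(f).$$
2. *For every reduction $f$ and every continuous nondecreasing function $\psi$ of the residual array,*
$$\mathbb E_\Gamma\,\psi(r(\hat\phi))\le\sup_U\ \mathbb E_{U\Gamma U^*}\,\psi(r(f)),$$
*where $U$ ranges over the orthogonal operators. If $p<\infty$, the supremum may be replaced by the Haar average.*
3. *If $i_1<\dots<i_k$ and $j_1<\dots<j_k\le m$ satisfy $i_l\le j_l$ for every $l$, then*
$$r(\hat\phi_{i_1},\dots,\hat\phi_{i_k})\le_{\rm st}r(\hat\phi_{j_1},\dots,\hat\phi_{j_k}).$$

Part 1 provides a single coupling under which every residual eigenvalue, for every number of features up to $k$, is no larger for principal components. The left side in part 2 depends only on the spectrum of $\Gamma$. Hence principal components are exactly minimax over any class of covariances that is closed under rotation. When $p<\infty$, they are also Bayes for every rotation-invariant prior, which is the kind of prior used by Ni (2011).

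The residual array controls the error of the best predictor based on the features. For a regression function $u$, write

$$\mathcal E(u,f)=\mathbb E\,\mathrm{Var}\big(u(X)\mid\langle f_1,X\rangle,\dots,\langle f_k,X\rangle\big),$$

with $u$ and $f$ held fixed. Call $g$ *isotropic* if its coordinates are independent standard normal variables. The index $\langle g,X\rangle$ is then well defined even if $p=\infty$ (Appendix A).

**Corollary 1** *Under Assumption 1, each of the following is stochastically smallest, among equivariant reductions, at $f=\hat\phi$. Each is also ordered across subsets of components as in Theorem 3.*

1. *The supremum of $\mathcal E(u,f)$ over all 1-Lipschitz functions $u$.*
2. *The mean of $\mathcal E(u,f)$ over an independent measurable random function $u$ with $\mathbb E(u(x)-u(x'))^2=\gamma(\|x-x'\|^2)$, where $\gamma$ is nondecreasing.*
3. *In the Loewner order, the conditional covariance matrix of $(\langle g_1,X\rangle,\dots,\langle g_d,X\rangle)$ given the features, $f$ and the $g_b$, where $g_1,\dots,g_d$ are isotropic and independent of each other and of the data.*

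The first item involves no random regression vector and can be read as an out-of-sample counterpart of Hall and Yang (2010). We next return to the correlation of the response with a single component.

**Assumption 2** *The regression vector is independent of the data and has the form $g=\tau\sum_a h(\lambda_a)^{1/2}\zeta_a\phi_a$. Here the $\zeta_a$ are independent standard normal variables, $\tau>0$ is independent of them, $h$ is positive and bounded, and $\lambda h(\lambda)$ is nondecreasing. We write $\Psi=h(\Gamma)$.*

This covers isotropic $g$ and the smoothness classes $h(\lambda)=\lambda^\alpha$ with $\alpha>0$. When $\Psi$ is nuclear, $g$ is an elliptical element of $\mathcal H$.

**Theorem 4** *Suppose:*

1. *Assumptions 1 and 2 hold*
2. *the conditional law of $Y$, given $X$, $g$, the sample and the reduction, depends only on $\langle g,X\rangle$*
3. *$0<\mathrm{Var}(Y\mid g)<\infty$ almost surely.*

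*For a vector $f\neq0$, let $\bar\rho(f)$ be the mean over $g$ of $\mathrm{Corr}^2(Y,\langle f,X\rangle\mid g)$. Then*

$$\bar\rho(\hat\phi_1)\ge_{\rm st}\bar\rho(\hat\phi_2)\ge_{\rm st}\dots\ge_{\rm st}\bar\rho(\hat\phi_m).$$

*Moreover, $\bar\rho(\hat\phi_1)\ge_{\rm st}\bar\rho(f)$ for every equivariant reduction with $k=1$.*

We turn to the second question. Let

$$\hat\rho_i=\frac{s_i\langle\hat\phi_i,g\rangle^2}{\sum_l s_l\langle\hat\phi_l,g\rangle^2}.$$

This is the squared uncentred sample correlation between the index and the $i$th component. It is also proportional to the $\rho_i$ of Theorem 1, for any link, when nature's random covariance operator is $S/n$.

**Theorem 5** *Suppose that Assumptions 1 and 2 hold, and let $i<j\le m$.*

1. *If $\Psi=\Gamma(I+c\Gamma)^{-1}$ for some $c\ge0$, and in particular if $\Psi=\Gamma$, then*
$$\mathbb P(\hat\rho_i\ge\hat\rho_j\mid s_1,\dots,s_m)\ \ge\ \frac2\pi\arctan\sqrt{s_i/s_j}\ >\ \frac12 .$$
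2. *If $h$ is any nondecreasing function, then*
$$\mathbb P\big(\langle\hat\phi_i,\Psi\hat\phi_i\rangle\ge\langle\hat\phi_j,\Psi\hat\phi_j\rangle\big)\ge\frac12 .$$
*In particular, Equation 1 holds for the eigenpairs of $S/n$ with probability at least $1/2$.*

In part 1, $g$ lies in $\mathcal H$ and is independent of the random covariance, and neither is assumed rotation invariant. Nature may simply draw $n+1$ independent copies of a centred Gaussian curve, build the covariance from $n$ of them, and use the last as $g$. Brownian curves give the model simulated by Jones and Artemiou (2020). The pairwise form of Conjecture 1 thus holds there for every pair, with no side condition.

The bound is sharp. As $c\to\infty$, $c\Psi$ tends strongly to the identity, so the probability tends to the arctangent.

Theorem 1 holds for all elliptical predictors. This is no longer so once the components are estimated.

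**Proposition 1** *There are an elliptical distribution on $\mathbb R^3$, with all moments finite, and a sample size $n$ for which*
$$\mathbb E\,\mathrm{tr}\,R_1(\hat\phi_1)>\mathbb E\,\mathrm{tr}\,R_1(\hat\phi_2),$$
*where $R_1$ denotes the residual covariance after linear regression.*

## 4 Discussion

For Gaussian predictors, Theorem 3 settles which unsupervised linear features leave the least unexplained. Sample eigenvectors can be poor estimates, but no equivariant rule improves on them in the residual array, and their order is always the right one. A rule that does better for some covariances, for instance by exploiting sparsity, must use information about orientation. Since discarding an observation is equivariant, a larger unlabelled sample never makes the array stochastically worse. If the mean is unknown, an orthogonal transformation of the observations gives the same results for rules based on the centred sample, with $n-1$ in place of $n$.

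The results have limits. They concern the information in the features and do not include the error of fitting a regression to them. For $k\ge2$ they order unexplained variances, and we have not shown that they order multiple correlations. Theorem 4 compares marginal distributions, so it leaves open whether the $i$th component beats the $j$th out of sample with probability at least $1/2$. Theorem 5 is pairwise, and we do not know whether its first part holds for every nondecreasing $h$.

## A Essential Definitions

Background on Hilbertian random variables can be found in Hsing and Eubank (2015).

**Definition 2** An element $X$ is $N(0,\Gamma)$ if $X=\sum_a\lambda_a^{1/2}Z_a\phi_a$, where $\sum_a\lambda_a<\infty$ and the $Z_a$ are independent standard normal variables. If $g$ has coordinates $g_a$ and $W=\sum_a\lambda_a^{1/2}g_a\phi_a$ lies in $\mathcal H$, we set $\langle g,X\rangle=\sum_a\langle W,\phi_a\rangle Z_a$.

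Under Assumption 2, $W\in\mathcal H$ almost surely.

**Definition 3** The *compression* of a self-adjoint operator $K$ to a subspace $E$ is the operator $K_E=P_EK|_E$ on $E$, where $P_E$ is the orthogonal projection.

Let $A:\mathbb R^l\to\mathcal H$ have columns $f_1,\dots,f_l$, and let $Q$ project onto $\Gamma^{1/2}F_l$. Gaussian conditioning gives

$$R_l=\Gamma-\Gamma A(A^*\Gamma A)^{-1}A^*\Gamma=\Gamma^{1/2}(I-Q)\Gamma^{1/2},\tag{3}$$

$$\langle y,R_ly\rangle=\min_{z\in F_l}\langle y-z,\Gamma(y-z)\rangle.\tag{4}$$

If $p<\infty$, the Schur complement formula shows that $R_l$ vanishes on $F_l$ and is the inverse of the compression of $\Gamma^{-1}$ on $F_l^\perp$. Its nonzero eigenvalues are therefore the reciprocals of the $\kappa_{l,a}$ for $K=\Gamma^{-1}$.

**Definition 4** For random elements of a partially ordered space, $\xi\le_{\rm st}\xi'$ means that there is a coupling with $\xi\le\xi'$ almost surely.

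Residual arrays lie in the compact space $\prod_{l\le k,\,a}[0,\lambda_a]$, with the product topology and the coordinatewise order. On this space, $\xi\le_{\rm st}\xi'$ if and only if $\mathbb E\psi(\xi)\le\mathbb E\psi(\xi')$ for all continuous nondecreasing $\psi$ (Strassen 1965; Kamae et al. 1977).

*Remark 3* Under Assumption 1, $S$ almost surely has $m$ distinct nonzero eigenvalues. If $p\le n$, this is because $S$ has a Wishart density. Otherwise the Gram matrix of the sample has a density, since the contribution of the first $n$ coordinates has one and is independent of the rest.

*Remark 4* Suppose that $p=\infty$. For $N\ge n$, let $\Pi_N$ project onto $\mathcal H_N=\mathrm{Span}(\phi_1,\dots,\phi_N)$. A superscript $N$ marks quantities computed in $\mathcal H_N$ from the projected data. Since $S^N\to S$ in norm, Remark 3 gives $s_i^N\to s_i$ and, with suitable signs, $\hat\phi_i^N\to\hat\phi_i$ almost surely. By Equation 3, the residual operators of any list of sample components converge in norm, so their residual arrays converge too.

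## B Proofs

*Proof (Lemma 1)* The discriminant of the compression of $UK_0U^{\rm T}$ is a polynomial in $U$. It is nonzero when $U$ maps $q$ eigenvectors of $K_0$ into $F^\perp$, and such $U$ exist in both components of the orthogonal group. It is therefore nonzero almost surely.

The matrices $K$ and $K^\varepsilon$ have the same compressions to $F$ and to $F^\perp$. They thus have the same vectors $e_a$, and $K\mapsto K^\varepsilon$ is an action of the group $\{-1,1\}^q$. Also $PK^\varepsilon e_a=\varepsilon_aPKe_a$, which gives the rule for $x_a$. Compressions to subspaces of $F^\perp$ are unchanged. A subspace containing $F^\perp$ is invariant under $D_\varepsilon$, so the two compressions to it are conjugate. This proves part 1.

Next, the action preserves $\mu$. Let $V$ be Haar distributed on the orthogonal matrices that fix $F$ pointwise. This group contains $D_\varepsilon$. For fixed $K$,

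$$(VKV^{\rm T})^\varepsilon=(VD_\varepsilon)K(VD_\varepsilon)^{\rm T}\overset{\mathcal D}{=}VKV^{\rm T}.$$

Integrating over $K\sim\mu$ proves the claim.

Splitting $\mathrm{tr}(SK)$ into blocks gives

$$\mathrm{tr}(SK)=\mathrm{tr}(S_FK_F)+\mathrm{tr}(S_{F^\perp}K_{F^\perp})-2\sum_ax_a .$$

Hence $d\nu/d\mu=b(K)\exp(\sum_ax_a)$, where $b$ is invariant under the action. For bounded measurable $\Phi$, put

$$\bar\Phi(K)=\sum_\varepsilon\Phi(K^\varepsilon)\prod_a\frac{e^{\varepsilon_ax_a}}{2\cosh x_a}.$$

Averaging over the action, which preserves $\mu$, yields

$$\mathbb E_\nu\Phi=\int\bar\Phi(K)\,b(K)\prod_a\cosh x_a\ \mu(dK).$$

The function $\bar\Phi$ is invariant, so applying the bar to it again changes nothing. The same identity applied to $\bar\Phi$ therefore gives $\mathbb E_\nu\bar\Phi=\mathbb E_\nu\Phi$. This is part 2. □

*Proof (Lemma 2)* The array lies in a compact cube. Extend $\psi$ outside the cube by projecting each coordinate onto its interval, and then mollify. Both steps preserve the stated monotonicity, so we may assume that $\psi$ is smooth with bounded derivatives. The expectation is continuous in $K_0$, so we may also assume that $K_0$ has distinct eigenvalues.

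Fix $l$ and $t$, and let $P$ project onto $e^{tS}F_l$. Almost surely $\kappa_{l,a}(t)$ is a simple eigenvalue, with a locally differentiable unit eigenvector $e_a(t)$. For $y\in F_l$ we have $\langle e_a(t),e^{tS}y\rangle=0$. Differentiating gives $Pe_a'=-PSe_a$. Since $Ke_a=\kappa_{l,a}e_a+PKe_a$ and $\langle e_a',e_a\rangle=0$,

$$\kappa_{l,a}'=2\langle e_a',Ke_a\rangle=-2\langle PSe_a,PKe_a\rangle=2x_{l,a}.$$

Here $x_{l,a}$ is the quantity in Lemma 1 for $F=e^{tS}F_l$.

The subspaces are nested. By part 1 of that lemma, the sign changes at level $l$ therefore preserve the whole array $\kappa(t)$. Part 2 then gives

$$\mathbb E_\nu\big[\partial_{l,a}\psi(\kappa)\,x_{l,a}\big]=\mathbb E_\nu\big[\partial_{l,a}\psi(\kappa)\,x_{l,a}\tanh x_{l,a}\big].$$

The map $t\mapsto\kappa(t)$ is locally Lipschitz, uniformly in $K$. By Fubini's theorem, for $t_1<t_2$,

$$\mathbb E_\nu\psi(\kappa(t_2))-\mathbb E_\nu\psi(\kappa(t_1))=2\int_{t_1}^{t_2}\sum_{l,a}\mathbb E_\nu\big[\partial_{l,a}\psi(\kappa)\,x_{l,a}\tanh x_{l,a}\big]\,dt .$$

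If $F_l$ is invariant under $S$, then $x_{l,a}=0$. Otherwise $\partial_{l,a}\psi\ge0$. As $x\tanh x\ge0$, every term is nonnegative. □

*Proof (Lemma 3)* Put $v=\Gamma^{1/2}f/\|\Gamma^{1/2}f\|$, $v_a=\langle v,\phi_a\rangle$ and $r_a=r_{1,a}(f)$. Then $\sigma_f=\sum_av_a^2\delta_{\lambda_a}$ and $R_1=\Gamma-\Gamma^{1/2}v\otimes\Gamma^{1/2}v$. This is a rank-one perturbation, so $\lambda_{a+1}\le r_a\le\lambda_a$. The rank-one formula for the Fredholm determinant gives, for small $z$,

$$\prod_a\frac{1-zr_a}{1-z\lambda_a}=1+z\sum_a\frac{\lambda_av_a^2}{1-z\lambda_a}=\int\frac{\sigma_f(d\lambda)}{1-z\lambda}.\tag{5}$$

First take any $\lambda_1>\dots>\lambda_N$ and any $r_b\in[\lambda_{b+1},\lambda_b]$ for $b<N$. By partial fractions,

$$\frac{\prod_{b<N}(1-zr_b)}{\prod_{a\le N}(1-z\lambda_a)}=\sum_{a\le N}\frac{\pi_a}{1-z\lambda_a},\qquad \pi_a=\frac{\prod_{b<N}|\lambda_a-r_b|}{\prod_{b\ne a}|\lambda_a-\lambda_b|}.\tag{6}$$

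The $\pi_a$ sum to one. Raising $r_b$ lowers $\pi_a$ for $a\le b$ and raises it for $a>b$. Thus $\sum_a\pi_a\delta_{\lambda_a}$ is stochastically nonincreasing in each $r_b$.

To allow ties, add $(N-a)\eta$ to both $\lambda_a$ and $r_a$, and let $\eta\downarrow0$. If $p<\infty$, take $N=p$ and note that $r_p=0$. If $p=\infty$, let $N\to\infty$. In each case the left side of Equation 6 converges uniformly near zero, ultimately to that of Equation 5. The moments therefore converge. The supports are uniformly bounded, so the measures converge weakly. Weak limits preserve stochastic order. □

*Proof (Theorem 3)* Let $\psi$ be continuous and nondecreasing.

*Step 1: finite dimension.* Replace $\Gamma$ by $U\Gamma U^{\rm T}$ with $U$ Haar distributed. The residual array of any list of sample components has a law that does not depend on $U$. Condition on the sample and on the randomisation. The precision matrix then has law $\nu$, and the nonzero entries of $r$ are $1/\kappa_{l,a}$. By Lemma 2, the function

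$$J(f)=\mathbb E_\nu\psi(r(f))$$

does not increase along $t\mapsto(e^{tS}f_1,\dots,e^{tS}f_k)$. It depends continuously on the subspaces $F_l$.

Suppose that the matrix $(\langle f_a,\hat\phi_b\rangle)_{a,b\le l}$ is nonsingular for each $l\le k$. Then $F_l$ has a basis $\hat\phi_b+y_b$, $b\le l$, where each $y_b$ is orthogonal to $\hat\phi_1,\dots,\hat\phi_l$. Since $e^{t(S-s_bI)}y_b\to0$, we have $e^{tS}F_l\to\mathrm{Span}(\hat\phi_1,\dots,\hat\phi_l)$. Thus $J(f)\ge J(\hat\phi)$. Such $f$ are dense, so the inequality holds for every $f$. Taking expectations proves part 2 with the Haar average.

For part 3, suppose that the two lists differ, and take the least $l$ with $i_l<j_l$. Then $j_l-1$ is not in the second list. Replace $\hat\phi_{j_l}$ in that list by $\hat\phi_{j_l}+\hat\phi_{j_l-1}$, and run the flow. The limit as $t\to-\infty$ is the second list. The limit as $t\to\infty$ is that list with $j_l$ lowered by one. Lowering $j_l$ therefore does not increase $J$. Finitely many such steps reach the first list, and taking expectations proves part 3.

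*Step 2: infinite dimension.* Part 3 follows from Step 1 and Remark 4. For part 2 we rotate finitely many coordinates, as in Wahl (2022). Let $U$ be Haar distributed on $\mathcal H_N$ and equal to the identity on its complement. Then $\Gamma_U=U\Gamma U^*$ commutes with $\Pi_N$. For $y\in\mathcal H_N$ and any $z$,

$$\langle y-z,\Gamma_U(y-z)\rangle\ge\langle y-\Pi_Nz,\Gamma_U(y-\Pi_Nz)\rangle.$$

Choose linearly independent $\tilde f_1,\dots,\tilde f_k\in\mathcal H_N$ such that the span of the first $l$ contains $\Pi_NF_l$ for every $l$. Equation 4 and the min–max principle give $r(f)\ge r^N(\tilde f)$.

The vectors $(I-\Pi_N)X_l$ are independent of $U$ and of the projected sample. Hence $\tilde f$ is a randomised reduction in $\mathcal H_N$. By Step 1,

$$\sup_U\mathbb E_{\Gamma_U}\psi(r(f))\ge\int\mathbb E_{\Gamma_U}\psi(r^N(\tilde f))\,dU\ge\mathbb E_\Gamma\psi(r^N(\hat\phi^N)).$$

Letting $N\to\infty$ proves part 2.

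*Step 3.* If $f$ is equivariant, the law of $r(f)$ under $U\Gamma U^*$ does not depend on $U$. Part 1 therefore follows from part 2. □

*Proof (Corollary 1)* Given the features, $X$ is Gaussian with covariance $R_k$. The Gaussian Poincaré inequality bounds the conditional variance of a 1-Lipschitz function by $r_{k,1}$, and a linear function attains this bound. The first quantity is therefore $r_{k,1}$.

If $X'$ is a conditionally independent copy of $X$, then $X-X'\sim N(0,2R_k)$. The second quantity is thus $\frac12\mathbb E\gamma(2\sum_ar_{k,a}Z_a^2)$, with the expectation over independent standard normal $Z_a$.

The third has entries $\langle(I-Q)W_b,(I-Q)W_{b'}\rangle$, where the $W_b$ are independent $N(0,\Gamma)$. By Equation 3, $(I-Q)\Gamma(I-Q)$ and $R_k$ have the same nonzero eigenvalues. Given $f$, the matrix is therefore distributed as $\sum_ar_{k,a}\xi_a\xi_a^{\rm T}$, with independent $\xi_a\sim N(0,I_d)$.

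All three expressions are nondecreasing in $r$. Apply the couplings of Theorem 3. □

*Proof (Theorem 4)* Let $W$ be as in Definition 2, let $T=\|W\|^2$, and let $v$ be as in the proof of Lemma 3. Given $g$, the index $\eta=\langle g,X\rangle$ is $N(0,T)$. The standardised feature is $\langle v,W\rangle\eta/T$ plus a centred variable independent of $(\eta,Y)$. Hence

$$\mathrm{Corr}^2(Y,\langle f,X\rangle\mid g)=q(T)\,\frac{\langle v,W\rangle^2}{T},$$

where $q(T)=\mathrm{Corr}^2(Y,\eta\mid g)$ depends on $g$ only through $T$. The coordinates $W_a$ have independent symmetric signs, so

$$\bar\rho(f)=\sum_aw_av_a^2,\qquad w_a=\mathbb E\big[q(T)W_a^2/T\big].$$

Suppose that $\lambda_a\ge\lambda_b$. Given $\tau$, the variance of $W_a$ is at least that of $W_b$, by Assumption 2. Their joint density $\varphi$ therefore satisfies

$$(y^2-z^2)\{\varphi(y,z)-\varphi(z,y)\}\ge0.$$

Swapping the two coordinates preserves $T$, so $w_a\ge w_b$. Thus $\bar\rho(f)$ is the integral of a bounded nondecreasing function against $\sigma_f$. By Lemma 3, $r(f)\le r(f')$ implies $\bar\rho(f)\ge\bar\rho(f')$. The result follows from Theorem 3 with $k=1$. □

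*Proof (Theorem 5)* The factor $\tau$ cancels, so take $\tau=1$. First let $p<\infty$. Rotate $\Gamma$ and $\Psi$ by the same Haar matrix. This does not change the joint law of the quantities in the statement. Conditionally on the sample, the precision matrix $K$ has law $\nu$.

*Part 1.* Here $\Psi=(K+cI)^{-1}$. Put

$$E=\mathrm{Span}(\hat\phi_i,\hat\phi_j),\qquad u_\theta=\sin\theta\,\hat\phi_i-\cos\theta\,\hat\phi_j,\qquad \Theta=\arctan\frac{\langle\hat\phi_j,g\rangle}{\langle\hat\phi_i,g\rangle}.$$

Given $K$, the projection of $g$ onto $E$ is $N(0,\Psi_E)$. In polar coordinates, $\Theta$ has density on $(-\pi/2,\pi/2)$ equal to

$$\frac{(\det\Psi_E)^{1/2}}{\pi\langle u_\theta,\Psi u_\theta\rangle}=\frac{\det(K+cI)^{1/2}}{\pi}\cdot\frac{\prod_a(\kappa_{2,a}+c)^{1/2}}{\prod_a(\kappa_{1,a}+c)}.\tag{7}$$

Here $\kappa$ is the array for $F_1=\mathrm{Span}(u_\theta)$ and $F_2=E$. The equality uses Jacobi's identity $\det(M^{-1})_F=\det M_{F^\perp}/\det M$.

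The factor $\det(K+cI)$ is constant under $\nu$. The right side of Equation 7 decreases in each $\kappa_{1,a}$, and $F_2$ is invariant under $S$. Lemma 2 therefore applies to its negative. The flow multiplies $\tan\theta$ by $e^{t(s_i-s_j)}$. Hence the density of $\Theta$, averaged over $\nu$, is nonincreasing in $|\theta|$ on each side of zero.

It follows that $|\Theta|$ has a nonincreasing density on $(0,\pi/2)$, so $\mathbb P(|\Theta|\le\alpha)\ge2\alpha/\pi$. The event $\hat\rho_i\ge\hat\rho_j$ is $|\Theta|\le\arctan\sqrt{s_i/s_j}$. This proves the bound given the sample, and hence given its eigenvalues.

*Part 2.* Suppose first that the $\lambda_a$ are distinct, so that Lemma 1 applies. Put

$$u=\frac{\hat\phi_i+\hat\phi_j}{\sqrt2},\qquad d=\frac{\hat\phi_i-\hat\phi_j}{\sqrt2},\qquad\delta=\frac{s_i-s_j}2 .$$

The event in question is $\langle u,\Psi d\rangle\ge0$. Take $F=\mathrm{Span}(u)$ in Lemma 1. Then $x_a=-\delta\langle u,Ke_a\rangle\langle d,e_a\rangle$.

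Writing $\kappa_a=\langle e_a,Ke_a\rangle$, we have $(K-\kappa_aI)e_a=\langle u,Ke_a\rangle u$. The coefficient is nonzero almost surely, since otherwise $K$ would have an eigenvector orthogonal to $u$. Moreover,

$$\langle u,Ke_a\rangle\langle u,\Psi e_a\rangle=\langle(K-\kappa_aI)e_a,\Psi e_a\rangle\le0 .$$

Indeed, $\Psi$ is a nonincreasing function of $K$. The middle expression is the covariance of that function with the identity function, under the spectral measure of $e_a$. Hence $\beta_a=-\langle u,\Psi e_a\rangle/\langle u,Ke_a\rangle$ is nonnegative.

Replacing $K$ by $K^\varepsilon$ replaces $\Psi$ by $D_\varepsilon\Psi D_\varepsilon$, and

$$\langle u,D_\varepsilon\Psi D_\varepsilon d\rangle=\delta^{-1}\sum_a\beta_a\varepsilon_ax_a .$$

Given $K$, the variables $\varepsilon_ax_a$ of Lemma 1 are independent. Each equals $\pm|x_a|$ and takes the positive sign with probability at least $1/2$. The sum is thus stochastically larger than a symmetric variable, and is nonnegative with probability at least $1/2$. Since $K^\varepsilon\sim\nu$, the claim follows.

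If the $\lambda_a$ have ties, perturb them to be strictly decreasing while keeping $\Psi$ fixed. Under the coupling of Definition 2 the sample eigenvectors converge. The event is closed, so the lower bound passes to the limit.

*Infinite dimension.* Apply both parts in $\mathcal H_N$ and use Remark 4. Both events are defined by closed inequalities, so the lower bounds pass to the limit. For the conditional statement in part 1, multiply both sides by an arbitrary bounded continuous nonnegative function of the eigenvalues before taking expectations and limits. □

*Proof (Proposition 1)* Let $A=\mathrm{diag}(1,0,-1)$ and $\Gamma_0=I+\epsilon A$, with $0<\epsilon<1$. Let $X=\omega Z$, where $Z\sim N(0,\Gamma_0)$ and $\omega$ is independent of $Z$. Let $\omega=L$ with probability $c/n$, and $\omega=1$ otherwise. Uniformly over unit vectors $f$,

$$\frac{\mathrm{tr}\,R_1(f)}{\mathbb E\omega^2}=3-\frac{\|\Gamma_0f\|^2}{\langle f,\Gamma_0f\rangle}=2-\epsilon\langle f,Af\rangle+O(\epsilon^2).$$

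It therefore suffices to show that

$$\Delta=\mathbb E\big[\langle\hat\phi_2,A\hat\phi_2\rangle-\langle\hat\phi_1,A\hat\phi_1\rangle\big]$$

has a positive limit when $L\to\infty$, then $n\to\infty$, and then $\epsilon\to0$. The number $M$ of observations with $\omega=L$ becomes Poisson with mean $c$. The bracket is bounded, and there are three cases.

- If $M=0$, the sample eigenvectors converge to the coordinate axes, and the bracket tends to $-1$.
- If $M=1$, then $\hat\phi_1$ converges to the direction $u$ of the large observation. Also $\langle\hat\phi_2,A\hat\phi_2\rangle$ converges to the largest eigenvalue $\vartheta(u)$ of the compression of $A$ to $u^\perp$. As $\epsilon\to0$, $u$ becomes uniform. Since $\mathrm{tr}A=0$, the mean of the bracket tends to $\mathbb E\vartheta(u)$.
- If $M\ge2$, both vectors converge to eigenvectors computed from the $M$ large observations alone. Each becomes uniform as $\epsilon\to0$, so the mean of the bracket tends to zero.

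Thus $\Delta\to e^{-c}\{c\,\mathbb E\vartheta(u)-1\}$. The function $\vartheta$ is continuous, is nonnegative by interlacing, and equals one at $(0,0,1)$. Hence $\mathbb E\vartheta(u)>0$, and the limit is positive for large $c$. □
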